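# Sample Complexity of Deep Equilibrium Models from a Layer-Peeled Perspective

Claude

*Autonomous unpublished manuscript*

## Abstract

A Deep Equilibrium Model (DEQ) computes its features by solving $z=\sigma(Wz+Ux)$. The solution is unique when $I-W$ is $\gamma$-strongly monotone, and the layer can then amplify its input by a factor $1/\gamma$. Existing uniform generalization bounds for these models grow with the width, and the correct dependence on $\gamma$ has been unknown. We determine it for ReLU models of arbitrary width with $\|W\|_F\le R$. For $R<\sqrt2$, the sample complexity at accuracy $\varepsilon$ is $\gamma^{-2}\varepsilon^{-2}$ up to subpolynomial factors, as for a linear model. In general it is at most $(2R)^{O(1/\delta)}(\gamma^{-3}\varepsilon^{-2})^{1+\delta}$ for every $\delta\in(0,1]$, and for $R^2\ge5$ it is at least $R^{-O(1)}(\gamma^{-3}\varepsilon^{-2})^{1-O(1/R^2)}$. The optimal exponent of $1/\gamma$ is therefore three. The proof treats a few coordinates of the equilibrium as free features, and shows that the remaining coordinates are much smaller than the gain of the layer would allow.

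## 1 Introduction

Deep Equilibrium Models replace a stack of layers by the fixed point of one layer [2]. Monotone DEQs [15] guarantee that this fixed point exists and is unique, and they include all models with $\|W\|_2<1$. Their main parameter is a stability margin $\gamma$. In the contractive case, $1/\gamma$ acts as an effective depth.

For explicit networks, the number of samples needed to generalize can be bounded through weight norms alone, whatever the width [7, 10]. The corresponding question for DEQs has remained open: *how many samples does an equilibrium layer need, as a function of its norms and its stability margin only?* The norm-based bound of Pabbaraju, Winston and Kolter [12] requires a sample size that grows at least linearly in the width and like $\gamma^{-4}$. The only lower bound we know of is the $\gamma^{-2}$ inherited from linear predictors.

Our setting draws on the analysis of Neural Collapse in DEQs by Sun and Shi [14]. They confine the equilibrium weight to a Frobenius ball, treat the features as free variables, and expand a linear equilibrium layer in its Neumann series. We study generalization under such a Frobenius constraint. Our proof also has free variables, but we free only the coordinates of the equilibrium on which $W$ acts strongly. The other coordinates then have a rapidly convergent expansion, even if the layer is nonlinear and nearly unstable. The complexity of the class turns out to be at most the gain $1/\gamma$ times the distance of the features from a low-dimensional subspace.

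Our contributions are as follows.

- We prove a Rademacher bound for monotone DEQs that does not depend on the width or the input dimension. It is governed by how far the features collapse toward a subspace (Theorem 3.1).
- Under a small weight budget, $\|W\|_F<\sqrt2$, we show that a ReLU DEQ needs essentially no more samples than a linear one (Theorem 3.2).
- Under a large weight budget, we give upper and lower bounds that meet at $\gamma^{-3}\varepsilon^{-2}$ (Theorems 4.1 and 4.2). The lower bound already holds for symmetric contractions.

## 2 Background and related works

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_2$ for the operator norm, and $\sigma(t)=\max(t,0)$. The letter $C$ and the notation $O(\cdot)$ refer to absolute constants. Inputs satisfy $|x|\le1$. A bias can be included as a constant input coordinate.

### 2.1 Deep Equilibrium Models

**Definition 2.1 (Admissible model).** Let $R\ge1$ and $0<\gamma\le\frac12$. A matrix $W\in\mathbb R^{n\times n}$ is *admissible* if
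$$\|W\|_F\le R,\qquad S:=I-\tfrac12(W+W^\top)\succeq\gamma I .$$
For each $b\in\mathbb R^n$, the equation $z=\sigma(Wz+b)$ then has a unique solution $z(b)$ [15]. The class $\mathcal F(R,\gamma)$ consists of the functions
$$f(x)=a^\top z(Ux),\qquad |a|\le1,\quad \|U\|_F\le1,\quad W\text{ admissible},$$
over all widths $n$.

Other bounds on $a$, $U$ and $x$ only rescale $f$. The condition on $S$ holds whenever $\|W\|_2\le1-\gamma$.

### 2.2 Norm-based sample complexity

**Definition 2.2 (Sample complexity).** With independent uniform signs $\xi_i$, let
$$\mathfrak R_m=\sup_{d}\ \sup_{x_1,\dots,x_m\in\mathbb R^d}\ \mathbb E\sup_{f\in\mathcal F(R,\gamma)}\frac1m\sum_{i=1}^m\xi_if(x_i).$$
The sample complexity $\mathfrak m(R,\gamma,\varepsilon)$ is the least $m_0\ge1$ such that $\mathfrak R_m<\varepsilon$ for all $m\ge m_0$. Points $x_1,\dots,x_M$ are *$\varepsilon$-shattered* if for every $\chi\in\{\pm1\}^M$ some $f\in\mathcal F(R,\gamma)$ has $\chi_if(x_i)\ge\varepsilon$ for all $i$.

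These quantities control learning from both sides. With probability $1-\delta$, the test error of every $f$ exceeds the fraction of training points with margin at most $\varepsilon$ by no more than $2\mathfrak R_m/\varepsilon+\sqrt{\log(1/\delta)/2m}$ [9]. Conversely, if $M$ points are $\varepsilon$-shattered, then $\mathfrak m>M$. Under the uniform distribution on these points and a random labeling, any learner with at most $M/2$ samples has expected error at least $1/4$.

For implicit networks, the PAC-Bayes bound of [12] contains a factor $n\log n$, and the covering bound of Fung and Berkels [6] grows with the number of parameters.

One can also unroll a contractive DEQ into about $1/\gamma$ explicit layers. The width-free bounds of [7, 10] then multiply one Frobenius norm per layer, which is exponential in $1/\gamma$ when $R>1$. Spectrally normalized bounds [4, 11] depend on the width, either directly or through a $(2,1)$-norm. Width-free bounds under joint operator and Frobenius constraints are known for feedforward networks of finite depth [8, 16]. They do not directly cover monotone DEQs, whose damped iteration involves an identity matrix of Frobenius norm $\sqrt n$. To our knowledge, none of these works determines the exponent of $\gamma$, even for contractions.

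### 2.3 Layer-peeled model and feature collapse

Neural Collapse is the concentration of last-layer features at their class means [13]. The layer-peeled model studies it by making those features free variables [5]. Sun and Shi [14] add a linear equilibrium layer with $\|W\|_F\le E<1$, whose Neumann series has norm at most $1/(1-E)$. We use a weaker form of collapse that holds without any training.

**Definition 2.3 (Collapse radius).** An admissible $W$ has *collapse radius at most $D$* if there is a subspace $E_0$ of dimension at most $4R^2$ such that
$$\operatorname{dist}(z(b),E_0)\le D|b|\qquad\text{for all }b.$$

Our proofs also borrow neuron-wise peeling from [7, 10], singular value truncation from [7, 8], disambiguation of partial concepts from [1], and the Fourier construction of ridge expansions from [3].

## 3 Comparison under a small weight budget

### 3.1 Sample complexity of explicit and linear models

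Two simpler models have the same gain as a DEQ. A linear DEQ computes $a^\top(I-W)^{-1}Ux$. This is a linear function of norm at most $1/\gamma$, so its Rademacher complexity is at most $1/(\gamma\sqrt m)$. The explicit network $\gamma^{-1}a^\top\sigma(W\sigma(Ux))$, under the same norm constraints, has complexity $O(R/(\gamma\sqrt m))$ by [7]. In both cases the sample complexity is at most quadratic in $1/\gamma$, for every $R$.

### 3.2 Sample complexity of Deep Equilibrium Models

Throughout the paper, put
$$\ell=\log\frac{2Rm}{\gamma},\qquad \Lambda=\ell^{\,C}\exp\big(C\sqrt{\ell\log R}\big).$$
The factor $\Lambda$ is polylogarithmic when $R=1$, and it is $(m/\gamma)^{o(1)}$ for each fixed $R$.

**Theorem 3.1 (Collapse controls complexity).** *Suppose that every admissible $W$ has collapse radius at most $D$, where $D\ge1$. Then*
$$\mathfrak R_m\le\frac{\Lambda D}{\gamma\sqrt m}.$$

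The trivial choice $D=1/\gamma$ already removes the width and gives the exponent four of [12]. A smaller $D$ lowers this exponent. When $R<\sqrt2$, only one direction can be nearly unstable, and $D$ does not depend on $\gamma$.

**Theorem 3.2 (Small budget).** *If $1\le R<\sqrt2$, then*
$$\frac1{2\gamma\sqrt m}\ \le\ \mathfrak R_m\ \le\ \frac{\Lambda}{(1-R/\sqrt2)\,\gamma\sqrt m}.$$

The ball $\|W\|_F\le E$ of [14], with $\frac12\le E<1$, is admissible for $R=1$ and $\gamma=1-E$. It also contains the model used for the lower bound. Its Rademacher complexity is therefore $1/((1-E)\sqrt m)$ up to polylogarithmic factors. In this regime, the Neumann gain of the linear layer correctly describes the nonlinear one. The proofs are in Appendix B.

## 4 Comparison under a large weight budget

With a larger budget, several directions can be nearly unstable at once. The features can have norm $1/\gamma$, but they always stay within $\sqrt{2/\gamma}$ of a subspace of dimension at most $4R^2$. For $0<\varepsilon\le1$, write
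$$T=\gamma^{-3}\varepsilon^{-2}.$$

**Theorem 4.1 (Upper bound).** *For all $R\ge1$ and $0<\delta\le1$,*
$$\mathfrak R_m\le\frac{\Lambda}{\gamma^{3/2}\sqrt m},\qquad \mathfrak m(R,\gamma,\varepsilon)\le(2R)^{C/\delta}\,T^{1+\delta}.$$

The theorem also holds for leaky ReLU, ELU and $\tanh$ (Remark B.4). The next result shows that the extra factor $1/\gamma$ over Section 3 is necessary.

**Theorem 4.2 (Lower bound).** *If $R^2\ge5$, then $\mathcal F(R,\gamma)$ $\varepsilon$-shatters at least $\lfloor R^{-C}T^{1-C/R^2}\rfloor$ points, using only symmetric weights with $0\preceq W\preceq(1-\gamma)I$. In particular,*
$$\mathfrak m(R,\gamma,\varepsilon)\ge R^{-C}\,T^{1-C/R^2}.$$

The proofs are in Appendices B and C. In the lower bound, a group of neurons with total squared weight about $\gamma$ has a significant effect on the equilibrium, because the feedback amplifies it by $1/\gamma$. The budget pays for about $1/\gamma$ such groups. Each group acts on its own part of the input space, where it fits about $(\gamma\varepsilon)^{-2}$ labels.

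**Proposition 4.3 (Matching exponents).** *If $T\to\infty$ and $R\to\infty$ with $R=T^{o(1)}$, then*
$$\mathfrak m(R,\gamma,\varepsilon)=\big(\gamma^{-3}\varepsilon^{-2}\big)^{1+o(1)}.$$

*Proof.* Theorem 4.2 gives $T^{1-o(1)}$. Theorem 4.1 gives $T^{1+\delta+o(1)}$ for every fixed $\delta$. ∎

Thus no bound that is polynomial in $R$ can have an exponent of $1/\gamma$ below three. For $R^2=5+\log T$, a DEQ shatters $T/(\log T)^{O(1)}$ points. Up to logarithms, this is $1/\gamma$ times the most that either model of Section 3.1 can shatter.

## 5 Conclusion

We have determined the optimal exponents of the stability margin and the accuracy in the width-free sample complexity of monotone DEQs. The exponent of $1/\gamma$ is two for $1\le R<\sqrt2$, never exceeds three, and tends to three as $R$ grows. Three refinements remain open: the exact exponent at each fixed $R\ge\sqrt2$, the best power of $R$, and whether $\Lambda$ can be made polylogarithmic for $R>1$. Our bounds are uniform over the class, and a particular training algorithm may do better on particular data.

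## A Tools

We use three standard facts [4, 9].

- **Contraction.** If $P\subset\mathbb R^M$ is bounded and each $\varphi_i$ is 1-Lipschitz, then $\mathbb E\sup_{p\in P}\sum_i\xi_i\varphi_i(p_i)\le\mathbb E\sup_{p\in P}\sum_i\xi_ip_i$.
- **Maximal inequality.** Suppose that $X_1,\dots,X_K$ are sub-Gaussian about their means with variance proxy $v$. Then $\mathbb E\max_jX_j\le\max_j\mathbb EX_j+\sqrt{2v\log K}$. A function of $\xi$ that changes by at most $2c_i$ when $\xi_i$ is flipped has variance proxy $\sum_ic_i^2$.
- **Dudley's bound.** Suppose that a class contains $0$, is bounded by $B$, and has sup-norm covering numbers $\mathcal N(\varepsilon)$ on a sample of size $m$. Its Rademacher complexity there is at most $4\varepsilon_0+12m^{-1/2}\int_{\varepsilon_0}^{B}\sqrt{\log\mathcal N(\varepsilon)}\,d\varepsilon$ for any $0<\varepsilon_0\le B$.

The next inequality is the usual stability estimate for monotone DEQs [12, 15].

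**Lemma A.1.** *Let $W$ be admissible and $\Delta=z(b)-z(b')$. Then $\Delta^\top S\Delta\le\Delta^\top(b-b')$. Hence $|\Delta|\le|b-b'|/\gamma$ and $|z(b)|\le|b|/\gamma$.*

*Proof.* For scalars, $(\sigma(s)-\sigma(t))^2\le(\sigma(s)-\sigma(t))(s-t)$. Summing over neurons gives $|\Delta|^2\le\Delta^\top(W\Delta+b-b')$. The remaining claims follow from $S\succeq\gamma I$ and $z(0)=0$. ∎

A *partial concept* on a finite set $\Omega$ is a map $\Omega\to\{0,1,*\}$. A class of partial concepts shatters a subset if every $0/1$ pattern occurs on it.

**Lemma A.2 ([1]).** *Suppose that a class $\mathcal H$ of partial concepts shatters no set of more than $M$ points. Then there are at most $(|\Omega|+1)^{M\log_2(|\Omega|+1)}$ maps $\Omega\to\{0,1\}$ such that every $h\in\mathcal H$ agrees with one of them wherever $h\ne*$.*

*Proof.* Let $s(\mathcal G)$ count the sets shattered by a class $\mathcal G$. If $\mathcal G_0,\mathcal G_1$ are the subclasses taking the values $0,1$ at a given point, then $s(\mathcal G_0)+s(\mathcal G_1)\le s(\mathcal G)$. Indeed, a set shattered by both is still shattered by $\mathcal G$ after adding that point.

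Given $h$, scan $\Omega$ in a fixed order, starting from $\mathcal G=\mathcal H$. At each point, predict the value whose subclass has the larger $s$, breaking ties toward $0$. If $h$ takes the opposite value, correct the prediction and pass to that subclass. Each correction at least halves $s(\mathcal G)$, which stays at least $1$. So there are at most $\log_2s(\mathcal H)\le M\log_2(|\Omega|+1)$ corrections. Their positions determine the corrected predictions, and these extend $h$. ∎

## B Proof of the upper bounds

### B.1 Collapse analysis

**Lemma B.1.** *Every admissible $W$ has collapse radius at most $\sqrt{2/\gamma}$. If $R<\sqrt2$, it has collapse radius at most $1/\kappa$, where $\kappa=1-R/\sqrt2$.*

*Proof.* The symmetric part $W_s$ of $W$ has Frobenius norm at most $R$. Let $E_0$ be spanned by its eigenvectors with eigenvalue above $\frac12$. Then $\dim E_0\le4R^2$, and Lemma A.1 gives
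$$\tfrac12\operatorname{dist}(z(b),E_0)^2\le z(b)^\top Sz(b)\le z(b)^\top b\le|b|^2/\gamma .$$

Now let $R<\sqrt2$. Let $c$ be a top unit eigenvector of $W_s$, and put $\Pi=I-cc^\top$. All other eigenvalues are at most $R/\sqrt2$, so $S\succeq\kappa\Pi$. For $b'=cc^\top b$ and $\Delta=z(b)-z(b')$,
$$\kappa|\Pi\Delta|^2\le\Delta^\top S\Delta\le\Delta^\top\Pi b\le|\Pi\Delta|\,|b| .$$
By positive homogeneity, $z(b')$ is a multiple of $z(c)$ or of $z(-c)$. Thus $z(b)$ is within $|b|/\kappa$ of $\operatorname{span}\{c,z(c),z(-c)\}$, which has dimension at most $3\le4R^2$. ∎

### B.2 The peeled equilibrium

We now prove Theorem 3.1. Fix $x_1,\dots,x_m$. By Lemma A.1 we may assume $D\le1/\gamma$. We may also assume $|a|=1$, since the supremum over $a$ in Definition 2.2 is attained at a unit vector.

Call a quantity *mild* if it is at most $\Lambda$ for a suitable absolute constant $C$. Fix $\varepsilon\in[m^{-1/2},1/\gamma]$ and set
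$$\tau=\tfrac12e^{-\sqrt{\ell\log R}},\qquad k=\Big\lceil\frac{3R^2}{\tau^2}\Big\rceil,\qquad \eta=\frac{\gamma\varepsilon}{8\sqrt k\,DR},\qquad L=\Big\lceil\frac{\log(16/\eta)}{\log(1/\tau)}\Big\rceil .$$
Since $\log R\le\ell$, both $R$ and $k$ are mild, and $\log(1/\eta)=O(\ell)$. Hence $L=O(\ell)$ and $L\log R=O(\sqrt{\ell\log R})$. So $L$ and $R^L$ are mild as well.

Consider a model $\theta=(a,W,U)$. After adding neurons with zero weights, we may assume $n\ge k$. At most $R^2/\tau^2$ singular values of $W$ exceed $\tau$. We can therefore fix $V\in\mathbb R^{n\times k}$ with orthonormal columns, whose first column is $a$, and whose range contains $E_0$ and the right singular vectors for those singular values. Put
$$P=I-VV^\top,\qquad W'=WP,\qquad\text{so that}\quad\|W'\|_2\le\tau,\quad\|W'\|_F\le R.$$

Let $y^\star(x)=V^\top z(Ux)$. Then $|y^\star(x)|\le1/\gamma$, and $f(x)$ is the first coordinate of $y^\star(x)$. We now replace $y^\star$ by a free variable $y\in\mathbb R^k$. Define $w=w(y,x)$ and $g=g(y,x)$ by
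$$w=\sigma(WVy+W'w+Ux)-Vy,\qquad g=V^\top w. \tag{1}$$
The first equation has a unique solution, because its right side is a $\tau$-contraction in $w$.

**Lemma B.2.** *For $|x|\le1$ and $|y|\le1/\gamma$:*

1. *$w$ is $4R$-Lipschitz in $y$, and $|w|\le6R/\gamma$.*
2. *At $y=y^\star(x)$, we have $g=0$ and $|w|\le D$.*
3. *For every such $y$, we have $|y-y^\star(x)|\le2R|g|/\gamma$ and $|w|\le D+2DR|g|$.*

*Proof.* The right side of (1) is $2R$-Lipschitz in $y$, 1-Lipschitz in $x$ and $\frac12$-Lipschitz in $w$, and it vanishes at the origin. This gives part 1.

At $y=y^\star(x)$, the vector $w=Pz(Ux)$ solves (1). This gives part 2.

For part 3, let $\hat z=Vy+w$. Since $W\hat z=WVy+W'w+WVg$, equation (1) says that
$$\hat z=z(Ux-WVg).$$
Lemma A.1 gives $|\hat z-z(Ux)|\le R|g|/\gamma$. Since $V^\top\hat z=y+g$, the first inequality follows. The collapse property gives $|Pw|=|P\hat z|\le D(1+R|g|)$. The second inequality follows from $|w|\le|Pw|+|g|$. ∎

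### B.3 Complexity of the remaining coordinates

The free variable can have norm $1/\gamma$. In the next lemma this norm enters only through a logarithm, while the size of $w$ enters linearly.

**Lemma B.3.** *Fix $M$ pairs $(y_i,x_i)$ with $|y_i|\le1/\gamma$ and $|x_i|\le1$, and fix $N\ge1$. Let $\Theta$ be a nonempty set of models such that $w_\theta(i):=w_\theta(y_i,x_i)$ has norm at most $N$ for all $i$ and all $\theta\in\Theta$. Put*
$$H=\sqrt{L(R^2+k+1)},\qquad \lambda^2=2\log2+4k\log(3H\sqrt M/\gamma).$$
*Then*
$$\mathbb E\sup_{\theta\in\Theta}\Big|\sum_i\xi_iw_\theta(i)\Big|\le36L\lambda HR^LN\sqrt M+\frac{\eta NM}{16}.$$

*Proof.* Iterate (1) from $w^{(0)}=0$. For a linear activation, the iterates would be the partial sums of a Neumann series in $W'$. They satisfy $|w^{(t)}(i)-w(i)|\le\tau^tN$, so $|w^{(t)}(i)|\le2N$. Since $\tau^L\le\eta/16$, it suffices to bound $G_L$, where
$$G_t=\mathbb E\sup_{\theta\in\Theta}\Big|\sum_i\xi_iw^{(t)}_\theta(i)\Big|,\qquad G_0=0.$$

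*Normalizing a neuron.* Let the subscript $j$ denote a row, and put
$$\rho_j^2=|W'_j|^2+H^{-2}\big(|(WV)_j|^2+|V_j|^2+|U_j|^2\big).$$
Then $\sum_j\rho_j^2\le R_1^2:=R^2+1/L$. A neuron with $\rho_j=0$ vanishes. For any other neuron, the vector $h=(w^{(t+1)}_j(i)/\rho_j)_{i\le M}$ has the form
$$h_i=\sigma(\alpha^\top y_i+p_i)-\beta^\top y_i,\qquad|\alpha|,|\beta|\le H,\quad p\in\mathcal P,$$
where
$$\mathcal P=\big\{(v^\top w^{(t)}_\theta(i)+u^\top x_i)_{i\le M}:\ \theta\in\Theta,\ |v|\le1,\ |u|\le H\big\}.$$
Every $p\in\mathcal P$ has entries bounded by $B:=3HN$. Moreover, $\mathbb E\sup_{p\in\mathcal P}\xi^\top p\le G_t+H\sqrt M$.

*Discretizing the weights on $y$.* Let $\mathcal A$ be a $\gamma/\sqrt M$-net of the radius-$H$ ball in $\mathbb R^k$, of size at most $(3H\sqrt M/\gamma)^k$. Rounding $\alpha$ and $\beta$ to $\mathcal A$ changes $h$ by at most $2$ in Euclidean norm. The rounded vector equals $h^0+h^1$, where
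$$h^0_i=\sigma(\alpha^\top y_i)-\beta^\top y_i,\qquad h^1_i=\sigma(\alpha^\top y_i+p_i)-\sigma(\alpha^\top y_i).$$
Here $|h^1_i|\le B$, and hence $|h^0|\le|h|+2+B\sqrt M$.

With the convention $0/0=0$, define
$$X_0=\max_{\alpha,\beta\in\mathcal A}\frac{|\xi^\top h^0|}{|h^0|},\qquad X_1=\max_{\alpha\in\mathcal A,\ s=\pm1}\ \sup_{p\in\mathcal P}\ s\,\xi^\top h^1 .$$
The maximal inequality gives $\mathbb EX_0\le\lambda$. For fixed $\alpha$ and $s$, the inner supremum in $X_1$ has mean at most $G_t+H\sqrt M$ by contraction, and it has variance proxy $B^2M$. Therefore
$$\mathbb EX_1\le G_t+H\sqrt M+\lambda B\sqrt M .$$

*Summing over neurons.* Every normalized neuron of every model in $\Theta$ satisfies
$$|\xi^\top h|\le X_0\big(|h|+2+B\sqrt M\big)+X_1+2\sqrt M .$$
Multiply by $\rho_j$ and take the Euclidean norm over $j$. Since $\sum_i|w^{(t+1)}(i)|^2\le4N^2M$, we obtain
$$\Big|\sum_i\xi_iw^{(t+1)}(i)\Big|\le2N\sqrt M\,X_0+R_1\Big[(2+B\sqrt M)X_0+X_1+2\sqrt M\Big].$$
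The right side does not depend on $\theta$. Taking expectations gives
$$G_{t+1}\le R_1\big(G_t+6\lambda B\sqrt M\big).$$
Finally, $R_1^L\le2R^L$, so $G_L\le12L\lambda BR^L\sqrt M$. ∎

### B.4 Covering the outputs

Let $\mathcal Y$ be an $\eta/(16R)$-net of the radius-$1/\gamma$ ball in $\mathbb R^k$, contained in that ball and of size at most $(48R/(\gamma\eta))^k$. Put $\Omega=\mathcal Y\times\{x_1,\dots,x_m\}$. Then $\log|\Omega|=O(k\ell)$.

Consider the scales $N=2D,4D,8D,\dots$, up to the first one exceeding $6R/\gamma$. There are $O(\ell)$ of them. For each scale $N$, coordinate $\nu\le k$ and sign $s$, a model defines a partial concept on $\Omega$:
$$(y,x)\longmapsto\begin{cases}1&\text{if }|w|\le N\text{ and }s\,g_\nu\ge\eta N/2,\\ 0&\text{if }|w|\le N\text{ and }s\,g_\nu\le\eta N/4,\\ *&\text{otherwise.}\end{cases}$$

**Shattered sets are small.** Fix $(N,\nu,s)$, and suppose that the resulting class shatters $M$ points. Each sign vector $\xi$ is realized by a model with $|w(i)|\le N$ and
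$$\xi_i\big(s\,g_\nu(i)-3\eta N/8\big)\ge\eta N/8\qquad\text{for all }i.$$
Sum over $i$ and average over $\xi$. Since $g_\nu$ is the inner product of $w$ with a unit vector, Lemma B.3 yields
$$\frac{\eta NM}8\le36L\lambda HR^LN\sqrt M+\frac{\eta NM}{16}.$$
Thus $M\le(576L\lambda HR^L/\eta)^2$. Since $M\le|\Omega|$, we have $\lambda^2=O(k^2\ell)$. So $M$ is at most a mild multiple of $\eta^{-2}$.

Apply Lemma A.2 to each of the $O(k\ell)$ classes. Assign to every model one extension from each class, and call this tuple its *type*. The logarithm of the number of types is at most a mild multiple of $\eta^{-2}$, hence of $D^2/(\gamma\varepsilon)^2$.

**Models of the same type have close outputs.** Let $\theta$ and $\theta'$ have the same type, and fix a sample point $x$. Choose $y\in\mathcal Y$ within $\eta/(16R)\le\varepsilon/2$ of $y_\theta^\star(x)$. Parts 1 and 2 of Lemma B.2 give $|w_\theta|\le2D$ and $|g_\theta|\le\eta/4$ at $(y,x)$. So every concept of $\theta$ labels this point $0$. Consequently, no concept of $\theta'$ labels it $1$.

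Write $w,g$ for the values of $\theta'$ at $(y,x)$. The smallest scale $N\ge|w|$ satisfies $N\le2\max(D,|w|)$. At that scale, $|g_\nu|<\eta N/2$ for every $\nu$. By part 3 of Lemma B.2,
$$|g|\le\sqrt k\,\eta\max(D,|w|)\le\sqrt k\,\eta\,(D+2DR|g|).$$
Since $2\sqrt k\,\eta DR=\gamma\varepsilon/4\le\frac14$, this gives $|g|\le2\sqrt k\,\eta D$. Part 3 now gives $|y-y^\star_{\theta'}(x)|\le\varepsilon/2$. Therefore $|f_\theta(x)-f_{\theta'}(x)|\le\varepsilon$.

We have shown that $\sqrt{\log\mathcal N(\varepsilon)}\le\Lambda D/(\gamma\varepsilon)$ for all $\varepsilon\in[m^{-1/2},1/\gamma]$. Dudley's bound with $\varepsilon_0=m^{-1/2}$ costs one more factor $O(\ell)$. This proves Theorem 3.1. ∎

### B.5 Proofs of Theorems 3.2 and 4.1

Both upper bounds on $\mathfrak R_m$ follow from Theorem 3.1 and Lemma B.1.

For the lower bound in Theorem 3.2, take a single neuron with $W=1-\gamma$. It computes $\sigma(u^\top x)/\gamma$. With $x_i=e_i\in\mathbb R^m$ and $u=\xi/\sqrt m$, the expected correlation with $\xi$ is $1/(2\gamma\sqrt m)$.

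For the sample complexity in Theorem 4.1, let $\delta'=\delta/5$. The inequality of arithmetic and geometric means gives $\Lambda\le(2R)^{O(1/\delta)}(m/\gamma)^{\delta'}$. Since $\gamma^{-2}\le T$, we have $\mathfrak R_m<\varepsilon$ as soon as
$$m^{1-2\delta'}\ge(2R)^{O(1/\delta)}T^{1+\delta'}.$$
The claim follows from $(1+\delta')/(1-2\delta')\le1+\delta$. ∎

**Remark B.4 (Other activations).** Let $\sigma$ be nondecreasing and 1-Lipschitz, with $|\sigma(t)-\sigma_0(t)|\le t^2$ for some positively homogeneous $\sigma_0$. The equilibrium is still unique [15], and Lemma A.1 still holds.

The proof of Theorem 4.1 uses homogeneity only when dividing a neuron by $\rho_j$. This step now replaces $\sigma$ by the 1-Lipschitz function $\sigma_\rho(t)=\sigma(\rho t)/\rho$, where $0<\rho\le R_1$ and $|t|\le B':=H/\gamma+B$. On this range,
$$|\sigma_\rho-\sigma_0|\le\rho B'^2,\qquad|\sigma_\rho-\sigma_{\rho'}|\le2B'|\rho-\rho'|/\rho .$$
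These functions therefore have an $M^{-1/2}$-net of size $(B'MR)^{O(1)}$. Round the activation to this net along with $\alpha$ and $\beta$, and include the net in the maxima defining $X_0$ and $X_1$. Only constants change, and $\lambda^2$ remains $O(k^2\ell)$ in Section B.4.

## C Proof of the lower bound

### C.1 Choice of parameters

Set
$$r=\Big\lfloor\frac{R^2-3}2\Big\rfloor,\qquad d=2r+3,\qquad q=\lceil T^{1/r}\rceil,\qquad Q=rq^2 .$$
Then $q\ge2$, $Q\ge4$, $d\le R^2$ and $\sqrt d\le Q$. We shatter at least $\lfloor T/Q^{33}\rfloor$ points. This proves Theorem 4.2, because $Q\le4rT^{2/r}$ and $R^2/7\le r\le R^2/2$.

Put $K^\star=(240Q^7\gamma\varepsilon)^{-2}$. We first dispose of two degenerate cases.

- If $K^\star<1$, then $T\le(\gamma\varepsilon)^{-3}<Q^{33}$, and there is nothing to prove.
- If $4Q\gamma>1$, take $W=(1-\gamma)I_2$, $U=(u,-u)^\top/\sqrt2$ and $a=(1,-1)^\top/\sqrt2$ with $|u|\le1$. This model computes $u^\top x/(2\gamma)$. It $\varepsilon$-shatters $\lfloor(2\gamma\varepsilon)^{-2}\rfloor\ge\lfloor T/(16Q)\rfloor$ orthonormal points.

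In the remaining case, let $J=\lfloor1/(4Q\gamma)\rfloor$, and let $K=q^{r'}$ be the largest power of $q$ not exceeding $K^\star$. Both are at most $T\le q^r$, and
$$JK\ge\frac{1}{8Q\gamma}\cdot\frac{K^\star}{q}\ge\frac T{Q^{33}} .$$

Choose a set $\mathcal S\subseteq\{0,\dots,q-1\}^r$ of $J$ *groups*. Let $\mathcal T=\{0,\dots,q-1\}^{r'}\times\{0\}^{r-r'}$ be the set of $K$ *positions*. We construct one input for each pair in $\mathcal S\times\mathcal T$.

### C.2 Construction of the equilibrium layer

Let $Z=4Q^2$, and define
$$u_{s,t}=(Z,\ s,\ |s|^2,\ t)\in\mathbb R^{d-1},\qquad (s,t)\in\mathcal S\times\mathcal T.$$
Neurons are indexed by triples $\iota=(s',\omega,j)\in\mathcal S\times\mathcal T\times\{-1,\dots,Q-2\}$, and such a neuron belongs to group $s'$. Put
$$\phi_\iota=\Big(-\frac{j+Q|s'|^2}{Z},\ 2Qs',\ -Q,\ \omega\Big).$$
Then $|\phi_\iota|^2\le5Q^3$ and
$$\phi_\iota^\top u_{s,t}=\omega^\top t-j-Q|s-s'|^2. \tag{2}$$
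Since $0\le\omega^\top t\le Q-3$, this value is at most $-2$ whenever $s\ne s'$.

**Encoding the labels.** Fix a labeling $\chi:\mathcal S\times\mathcal T\to\{\pm1\}$. In each group, take the Fourier expansion
$$\chi(s,t)=\sum_{\omega\in\mathcal T}\psi_{s,\omega}(\omega^\top t),\qquad\psi_{s,\omega}(j)=\operatorname{Re}\big(\hat\chi_s(\omega)e^{2\pi\mathrm ij/q}\big),\qquad\sum_\omega|\hat\chi_s(\omega)|^2=1 .$$
Redefine $\psi_{s,\omega}$ to be zero at negative integers, and set
$$\beta_{(s,\omega,j)}=\sqrt K\,\big(\psi_{s,\omega}(j+1)-2\psi_{s,\omega}(j)+\psi_{s,\omega}(j-1)\big).$$
Summing second differences against $\sigma(\cdot-j)$ recovers $\psi_{s,\omega}$ on $\{0,\dots,Q-1\}$. Together with (2), this gives
$$\sum_\iota\beta_\iota\,\sigma(\phi_\iota^\top u_{s,t})=\sqrt K\,\chi(s,t). \tag{3}$$
Moreover, $|\beta_\iota|\le4\sqrt K$, and the sum of $\beta_\iota^2$ over one group is at most $16QK$.

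Let $\mu=1/(6Q^4K)$ and $c_\iota=\sqrt\mu\,(\phi_\iota,\beta_\iota)\in\mathbb R^d$. Each group has $QK$ neurons, so
$$\sum_{\iota\text{ in one group}}|c_\iota|^2\le\mu\,(5Q^4K+16QK)\le1. \tag{4}$$

**The weights.** By (4) and the choice of $J$, the matrix
$$A=I-\frac{\gamma}{1-\gamma}\sum_\iota c_\iota c_\iota^\top$$
has its spectrum in $[1-\frac1{2Q},1]$. Let $O$ be an orthogonal matrix with $Oe_1=\mathbf 1/\sqrt d$, and put $F_0=\sqrt{1-\gamma}\,OA^{1/2}$. Let $F$ consist of the rows of $F_0$ followed by the rows $-\sqrt\gamma\,c_\iota^\top$. Then $F^\top F=(1-\gamma)I_d$. Define
$$W=FF^\top,\qquad U=F/\sqrt d,\qquad a=-Fe_d .$$
These satisfy $0\preceq W\preceq(1-\gamma)I$, $\|W\|_F\le\sqrt d\le R$, $\|U\|_F\le1$ and $|a|\le1$.

**The equilibrium.** For any $x\in\mathbb R^d$, the equilibrium is $z=\sigma(Fy)$, where $y=F^\top z+x/\sqrt d$. Substitute $\sigma(Fy)=Fy+\sigma(-Fy)$ and put $v=\gamma\sqrt d\,y$. This gives
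$$\Psi(v):=v+\sum_\iota c_\iota\,\sigma(c_\iota^\top v)-\gamma^{-1}F_0^\top\sigma(-F_0v)=x. \tag{5}$$
The map $\Psi$ is the gradient of $\frac12|v|^2$ plus a convex function, so it is 1-strongly monotone. If $x_d=0$, the output of the model is
$$f(x)=-\frac{v_d}{\gamma\sqrt d}. \tag{6}$$

### C.3 Margin analysis

Fix $(s,t)$. Let $v^\circ=(u_{s,t},0)$ and $h=\mu\sqrt K$. We claim that $\Psi$ is 2-Lipschitz on the ball $|v-v^\circ|\le h$.

First, on this ball $|v-Ze_1|\le Q+1+h\le2Q$. Hence
$$|A^{1/2}v-Ze_1|\le2Q+\frac Z{2Q}=\frac ZQ\le\frac Z{\sqrt d}.$$
Every coordinate of $O(Ze_1)$ equals $Z/\sqrt d$, so $F_0v\ge0$. The last term of (5) therefore vanishes.

Second, $h\,|(\phi_\iota,\beta_\iota)|\le h\sqrt{5Q^3+16K}\le1$. By (2), all neurons outside group $s$ are inactive on the ball. The claim now follows from (4).

Define the input
$$x_{s,t}=\Big(u_{s,t}+\mu\sum_\iota\phi_\iota\,\sigma(\phi_\iota^\top u_{s,t}),\ \ 0\Big).$$
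It does not depend on $\chi$. By (2) and (4), $|x_{s,t}|\le2|u_{s,t}|\le10Q^2$. By (3),
$$\Psi(v^\circ)=x_{s,t}+h\,\chi(s,t)\,e_d .$$

Let $v$ solve $\Psi(v)=x_{s,t}$. Strong monotonicity gives $|v-v^\circ|\le h$. The Lipschitz bound then gives $|v-v^\circ|\ge h/2$. Using strong monotonicity once more,
$$-h\,\chi(s,t)\,v_d=(v-v^\circ)^\top\big(\Psi(v)-\Psi(v^\circ)\big)\ge|v-v^\circ|^2\ge\frac{h^2}4 .$$
By (6) and positive homogeneity,
$$\chi(s,t)\,f\Big(\frac{x_{s,t}}{10Q^2}\Big)\ \ge\ \frac{h}{40Q^2\gamma\sqrt d}\ \ge\ \frac1{240Q^7\gamma\sqrt K}\ \ge\ \varepsilon .$$
The $JK$ points $x_{s,t}/(10Q^2)$ lie in the unit ball, and $\chi$ was arbitrary. They are therefore $\varepsilon$-shattered, which proves Theorem 4.2. ∎
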